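\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant

\title{Short proofs for maintenance scheduling in a railway corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Eskandarzadeh, Kalinowski and Waterer studied how to time $n$ maintenance jobs on a railway line
  so that as few train paths as possible are cancelled. They proved that this problem is
  NP-complete, that it is solvable in time $O(n^4)$ for one-way traffic, and that it is solvable in
  time $O(n^2)$ if each job needs only one path and each path crosses a bounded number of others. We
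  give short, self-contained proofs of all three results. The simplification also improves the bound
  $O(n^4)$ to $O(n^3)$, and answers their question about unevenly spaced trains.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A piece of track that is under repair cannot carry trains. Planners usually have some freedom in
timing the repairs, and they can use it to make several jobs obstruct the same trains. Eskandarzadeh,
Kalinowski and Waterer~\cite{EKW} model this for a single corridor with a periodic timetable. Each job
has a location, a duration and a time window, and the cost of a schedule is the number of train paths
it obstructs.

We revisit the three results announced in the abstract of~\cite{EKW}, which are Theorems~1, 3 and~5
of that paper. The last one, for two-way traffic, has by far the longest proof. It decomposes a
solution into blocks of crossing paths, develops the notions of splitting and leading blocks, and
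arrives at a shortest path problem after eight lemmas. We show that no decomposition is needed: plain
exhaustive search, job by job, runs in quadratic time once it is combined with a single dominance rule.
For one-way traffic, we replace four lemmas, two of which are quoted from~\cite{KSST}, by one recursion
with a direct proof. The only outside result we use is the NP-hardness of vertex cover~\cite{Karp}.

Two other lines of work are relevant. The first is busy time scheduling. Khandekar, Schieber, Shachnai
and Tamir~\cite{KSST} minimise the busy time of a machine of unlimited capacity by a dynamic program,
on which the $O(n^4)$ bound in~\cite{EKW} is based. Liu, Khuller and Tang~\cite{LKT} single out this
program as the bottleneck of approximation algorithms for busy time, and Fong et al.~\cite{Fong} give a
cubic algorithm for special cases. The ideas of splitting at a longest job and of pushing busy periods
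to the right come from~\cite{KSST}. Our change is to remove the entire busy period around the longest
job, rather than the job alone. The subproblems are then just subsets of the jobs, and there are only
$O(n^2)$ of them.

The second line concerns hitting sets. The hardness proof in~\cite{EKW} relies on the hardness of a
segment stabbing problem, due to Hassin and Megiddo~\cite{HM}. We keep the job gadget of~\cite{EKW} and
combine it with Poljak's device of subdividing every edge of a graph twice~\cite{Poljak}. Covering
problems whose sets are nearly intervals have been studied by Mecke and Wagner~\cite{MW} and by Ruf and
Sch\"obel~\cite{RS}. Our dominance rule is a form of the classical exchange argument for stabbing
intervals, which also underlies \cite[Lemma~13]{EKW}. We use it to forget earlier choices as well as to
restrict new ones. Merging partial solutions with the same effect on the remaining constraints is a
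standard technique (see, for example,~\cite{BTV}).

Section~\ref{sec:problem} sets up the model and proves NP-completeness.
Section~\ref{sec:uni} gives the cubic algorithm for one-way traffic, and Section~\ref{sec:bi} the
quadratic algorithm for two-way traffic. Section~\ref{sec:conclusion} solves Problem~1
of~\cite{EKW}. We do not discuss the secondary results of~\cite{EKW}, such as those on integer
programming and on similarly ordered time windows.

\section{Problem description}\label{sec:problem}
The corridor is the interval $[0,L]$, and a train needs time $\delta$ to traverse it. We take the
headway, called $\Delta$ in~\cite{EKW}, as the unit of time. For $i=1,\dots,m$ there are an
\emph{up-path} $\ell^u_i$ and a \emph{down-path} $\ell^d_i$, which pass location $l$ at times
\[i+\delta l/L\qquad\text{and}\qquad i+\delta(1-l/L),\]
respectively. We call $i$ the \emph{index} of these two paths, and write $i(\ell)$ for the index of
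$\ell$.

Job $j\in\{1,\dots,n\}$ has a track section $[l^s_j,l^e_j]\subseteq[0,L]$, a window $[r_j,d_j]$ and a
duration $p_j\leq d_j-r_j$. All data are non-negative rationals. A \emph{schedule} assigns to each job
an interval $[s_j,s_j+p_j]\subseteq[r_j,d_j]$. The job \emph{cancels} the paths that visit its section
during this interval, and the set of these paths is a \emph{possession} of the job. The
\emph{maintenance scheduling problem} asks for a schedule that cancels the fewest paths. Running times
count arithmetic operations, including rounding. Rounding is only needed to convert times into path
indices, which the algorithms in~\cite{EKW} take as given.

We may assume that each section is a single point. Indeed, let $\eta=\delta(l^e_j-l^s_j)/(2L)$. A path
that passes the midpoint of the section at time $t$ is in the section during $[t-\eta,t+\eta]$, so job
$j$ cancels it if and only if $t\in[s_j-\eta,\,s_j+p_j+\eta]$. Hence a job at the midpoint, with window
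$[r_j-\eta,\,d_j+\eta]$ and duration $p_j+2\eta$, has the same possessions. Release times may become
negative, which does no harm.

\begin{theorem}\label{thm:hard}
  It is NP-complete to decide whether there is a schedule that cancels at most a given number of paths.
\end{theorem}
\begin{proof}
  The possession of job $j$ changes only where $s_j$ or $s_j+p_j$ is a passing time, so start times of
  polynomial bit length suffice. The cancelled paths form at most $2n$ runs of consecutive indices,
  and can be counted in polynomial time. Thus the problem is in NP.

  For hardness, take a graph with vertices $1,\dots,N$ and edges $v_1w_1,\dots,v_Mw_M$, and put
  $\delta=L=m=N+2M$. For any indices $a$ and $b$, the location $(m+b-a)/2-1/4$ lies in the corridor. It
  is passed by $\ell^u_a$ at some time $t\geq1$, next by $\ell^d_b$ at time $t+1/2$, and next, if
  $a<m$, by $\ell^u_{a+1}$ at time $t+1$. Place a job of duration $1/2$ there. If its window is
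  $[t-1/4,\,t+3/4]$, its minimal possessions are $\{\ell^u_a\}$ and $\{\ell^d_b\}$. If its window is
  $[t-1/4,\,t+5/4]$, they are $\{\ell^u_a\}$, $\{\ell^d_b\}$ and $\{\ell^u_{a+1}\}$. So with $3M$ jobs
  we can express the task of finding a smallest set $X$ of paths that meets each of the sets
  \[\{\ell^u_{2e-1},\,\ell^d_{v_e}\},\qquad \{\ell^u_{2e},\,\ell^d_{w_e}\},\qquad
    T_e=\{\ell^u_{2e-1},\,\ell^d_{N+e},\,\ell^u_{2e}\}\qquad(e=1,\dots,M).\]

  A vertex cover $C$ gives such a set of size $\lvert C\rvert+M$: take $\ell^d_v$ for $v\in C$, and for
  each $e$ take $\ell^u_{2e}$ if $v_e\in C$, and $\ell^u_{2e-1}$ otherwise. Conversely, given $X$, let
  $C=\{v\leq N:\ell^d_v\in X\}$. The disjoint sets $T_e$ each contain a further element of $X$, and at
  least two if $C$ misses edge $e$. Adding one end of each missed edge to $C$ gives a vertex cover of
  size at most $\lvert X\rvert-M$. So the optimal value is $M$ plus the minimum size of a vertex cover,
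  and deciding whether that size is at most a given number is NP-hard~\cite{Karp}.
\end{proof}

\section{The unidirectional case}\label{sec:uni}
Suppose that there are only up-paths. After translating the window of each job, we may assume that path
$i$ passes every job at time $i$. A job then cancels the integers from $\{1,\dots,m\}$ that lie in its
interval. It is convenient to count all integers instead. To this end we add two jobs without slack,
occupying $[\min_jr_j,\,0]$ and $[m+1,\,\max_jd_j]$, omitting either one if its interval is empty. Now
all schedules cancel the same integers outside $\{1,\dots,m\}$, so counting them changes the objective by
a constant.

For integers $a<b$, we say that a job \emph{fits into} $(a,b)$ if it can be scheduled inside this open
interval. For job $j$ this means that $a<d_j-p_j$, $b>r_j+p_j$ and $b-a>p_j$, or equivalently
\begin{equation}\label{eq:fit}
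  a\leq\alpha_j,\qquad b\geq\beta_j,\qquad b-a\geq q_j,
\end{equation}
where $\alpha_j=\lceil d_j-p_j\rceil-1$, $\beta_j=\lfloor r_j+p_j\rfloor+1$ and
$q_j=\lfloor p_j\rfloor+1$. Let
\[J(x,y)=\{j\,:\,\beta_j>x,\ \alpha_j<y\},\]
and let $f(x,y)$ be the optimal value for the jobs in $J(x,y)$ alone. The jobs keep their full windows,
and $f(x,y)=0$ if $J(x,y)$ is empty. We want to compute $f(-\infty,\infty)$.

\begin{lemma}\label{lem:recursion}
  If $h$ is a job of maximum duration in $J(x,y)$, then
  \begin{equation}\label{eq:recursion}
    f(x,y)=\min\{f(x,a)+(b-a-1)+f(b,y)\,:\,h\text{ fits into }(a,b)\}.
  \end{equation}
  The sets $J(x,a)$ and $J(b,y)$ that occur here are proper subsets of $J(x,y)$.
\end{lemma}
\begin{proof}
  If $h$ fits into $(a,b)$, then $a\leq\alpha_h<y$ and $b\geq\beta_h>x$, so $J(x,a)$ and $J(b,y)$ are
  subsets of $J(x,y)\setminus\{h\}$. A job $j\in J(x,y)$ that lies in neither satisfies~\eqref{eq:fit},
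  since $q_j\leq q_h$. Scheduling all such jobs inside $(a,b)$, and the two subsets optimally, proves
  ``$\leq$''.

  Conversely, take an optimal schedule for $J(x,y)$, and let $a$ and $b$ be the nearest uncancelled
  integers before and after job $h$. The $b-a-1$ integers between them are cancelled. A job in $J(x,a)$
  cannot start after $a$ and does not cancel $a$, so it lies entirely before $a$. Likewise, every job in
  $J(b,y)$ lies entirely after $b$. This proves ``$\geq$''.
\end{proof}

\begin{theorem}\label{thm:uni}
  For one-way traffic, an optimal schedule can be found in time $O(n^3)$.
\end{theorem}
\begin{proof}
  Sort the sets $A=\{\alpha_1,\dots,\alpha_n\}$ and $B=\{\beta_1,\dots,\beta_n\}$. The set $J(x,y)$
  depends only on the position of $x$ relative to $B$ and of $y$ relative to $A$. So there are $O(n^2)$
  subproblems, and it suffices to evaluate~\eqref{eq:recursion} in time $O(n)$.

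  Take a minimiser $(a,b)$ with $a$ as large as possible. Then $a\in A$, as otherwise $(a+1,b+1)$ would
  be a minimiser too: $h$ still fits, $J(x,a+1)=J(x,a)$ and $J(b+1,y)\subseteq J(b,y)$. Moreover, $b$
  lies in $B$ or equals its least admissible value $b_0(a)=\max\{\beta_h,\,a+q_h\}$. Otherwise $h$ would
  fit into $(a,b-1)$, which is better because $J(b-1,y)=J(b,y)$.

  For each $a\in A$ with $a\leq\alpha_h$, we therefore need the minimum of $b+f(b,y)$ over $b_0(a)$ and
  the larger elements of $B$. Since $b_0$ is monotone, one simultaneous right-to-left pass through $A$
  and $B$ with a running minimum yields all these values. An optimal schedule is recovered from the
  minimisers.
\end{proof}

\begin{remark}
  The same algorithm minimises the length of the union of the job intervals in time $O(n^3)$. This is
  the unlimited capacity problem of~\cite{KSST}. Use closed real intervals $[a,b]$ of cost $b-a$, and put
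  $\alpha_j=d_j-p_j$, $\beta_j=r_j+p_j$ and $q_j=p_j$. In the second half of the proof of
  Lemma~\ref{lem:recursion}, let $[a,b]$ be the component of the union that contains job $h$. In the
  proof of Theorem~\ref{thm:uni}, slide $[a,b]$ to the right until $a\in A$, and then decrease $b$ until
  $b\in B\cup\{b_0(a)\}$.
\end{remark}

\section{The bidirectional case with singleton possessions and few intersections}\label{sec:bi}
We return to two-way traffic, under the hypotheses of \cite[Theorem~5]{EKW}. As in that paper, only
possessions that are minimal under inclusion matter.
\begin{assumption}\label{ass:single}
  For every job, all minimal possessions are singletons.
\end{assumption}
\begin{assumption}\label{ass:cross}
  No path meets more than $k$ other paths.
\end{assumption}
Let $R_j$ be the set of paths $\ell$ such that $\{\ell\}$ is a possession of job $j$. By
Assumption~\ref{ass:single}, every possession of $j$ contains a member of $R_j$. Our task is therefore
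to find a smallest set of paths that meets all of $R_1,\dots,R_n$.

Note that $k\geq1$. If $m\leq k$, we can try all $4^m$ sets of paths, so assume $m>k$. Since $\ell^u_1$
meets every $\ell^d_i$ with $i\leq1+\delta$, it follows that $\delta<k$. Hence
\begin{equation}\label{eq:pass}
  \text{a path of index $i$ passes every location during $[i,\,i+k)$.}
\end{equation}

We may also assume that $p_j<1$ for all $j$. Indeed, a job with $p_j\geq1$ can cancel just one path only
if it runs before the first or after the last train in the opposite direction. By~\eqref{eq:pass}, its
set $R_j$ then lies in the set $E$ of paths with index at most $k$ or greater than $m-k$. We try each of
the at most $2^{4k}$ subsets of $E$ that meet all these sets $R_j$, cancel its paths, and solve the
problem for the jobs whose sets it misses. The best result is optimal.

The sets $R_j$ need not be listed. A path belongs to $R_j$ if and only if no other path passes the job
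at the same time, and the job can be scheduled strictly between the previous and the next passing time
(taken as $\mp\infty$ if absent). This is a constant time test. Let $e_j$ be the largest index in $R_j$.
The latest possible interval $[d_j-p_j,\,d_j]$ cancels a member of $R_j$, so $d_j-k-1<e_j\leq d_j$
by~\eqref{eq:pass}, and $O(k)$ tests determine $e_j$.

The algorithm uses just one structural fact: each $R_j$ is an interval, except near its ends.

\begin{lemma}\label{lem:interval}
  If $\ell\in R_j$, and $\ell'$ is a path with $i(\ell)+k\leq i(\ell')\leq e_j-k$, then $\ell'\in R_j$.
\end{lemma}
\begin{proof}
  Suppose $\ell'\notin R_j$. By~\eqref{eq:pass}, members of $R_j$ pass the job both before and after
  $\ell'$. None passes at the same time as $\ell'$, since each can be cancelled on its own. Let $t<t'$ be
  the passing times of the nearest members on either side. Among these two paths and $\ell'$, two run in
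  the same direction, so $t'-t\geq1>p_j$. As $t$ and $t'$ lie in $[r_j,d_j]$, the job can be scheduled
  inside $(t,t')$. There it cancels no member of $R_j$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:bi}
  Under Assumptions~\ref{ass:single} and~\ref{ass:cross}, an optimal schedule can be found in time
  $2^{O(k)}n^2$. This is $O(n^2)$ for bounded $k$, and polynomial for $k=O(\log n)$.
\end{theorem}
\begin{proof}
  Number the jobs so that $e_1\leq\dots\leq e_n$. Say that $\ell'$ \emph{dominates $\ell$ at stage $j$}
  if
  \[i(\ell)+k\leq i(\ell')\leq e_j-k.\]
  In that case, by Lemma~\ref{lem:interval}, each of $R_j,\dots,R_n$ that contains $\ell$ also contains
  $\ell'$.

  Let $g(j,X)$ be the least number of paths that must be added to a set $X$ so that it meets all of
  $R_j,\dots,R_n$. We want $g(1,\emptyset)$. With $C_j=\{\ell\in R_j:i(\ell)>e_j-2k\}$, we have
  $g(n+1,X)=0$ and
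  \[g(j,X)=
    \begin{cases}
      g(j+1,X) & \text{if }X\cap R_j\neq\emptyset,\\
      1+\min\{g(j+1,\,X\cup\{\ell\})\,:\,\ell\in C_j\} & \text{otherwise.}
    \end{cases}\]
  This is immediate with $R_j$ in place of $C_j$. The restriction to $C_j$ loses nothing, because any
  $\ell\in R_j\setminus C_j$ is dominated at stage $j$ by $\ell^u_{e_j-k}$, which then lies in $C_j$.

  The value $g(j,X)$ does not change if we delete from $X$ a path that another member of $X$ dominates at
  stage $j$. Before each evaluation we do this as long as possible. It remains to count the resulting
  sets $X$ for a fixed $j$. List the at most $4kn$ paths of $C_1\cup\dots\cup C_n$ in order of index.
  All members of $X$ are on this list and have index at most $e_j$. Among those of index at most $e_j-k$,
  any two indices differ by less than $k$, as none dominates another. So these members lie within $2k$
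  consecutive entries of the list. The other members have indices in $(e_j-k,\,e_j]$, so they lie within
  $2k$ consecutive entries that depend only on $j$.

  Thus $X$ is described by one list position and $4k$ bits. All required values of $g$ can be stored in
  an array of size $n\cdot4kn\cdot2^{4k}$, and each is obtained from the recursion in time polynomial in
  $k$. Tracing back the minimisers gives an optimal set of paths, and hence an optimal schedule.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}
Each of the two algorithms rests on one observation. For one-way traffic, the surviving trains on either
side of a longest job separate all jobs that do not fit between them. For two-way traffic, a cancelled
path can be forgotten once a sufficiently later one has been cancelled well ahead of the remaining
deadlines.

The first observation does not depend on even spacing. Problem~1 of~\cite{EKW} asks whether the
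unidirectional case stays polynomial for parallel paths with arbitrary departure times
$t_1<\dots<t_m$. The answer is yes. Translate the windows so that path $i$ passes every job at time
$t_i$, and put $t_0=-\infty$ and $t_{m+1}=\infty$. Job $j$ can be scheduled inside $(t_a,t_b)$ if and
only if
\[a\leq\alpha_j:=\max\{i:t_i<d_j-p_j\},\qquad b\geq\beta_j:=\min\{i:t_i>r_j+p_j\},\qquad t_b-t_a>p_j.\]
With these conditions in place of~\eqref{eq:fit}, Lemma~\ref{lem:recursion} holds with the same proof,
where $0\leq a<b\leq m+1$ and the indices $0$ and $m+1$ are never cancelled. There are $O(m^2)$
subproblems, and each takes time $O(m^2+n)$.

Our arguments leave the following questions open.
\begin{problem}
  Does the unidirectional case admit an algorithm with running time $O(n^{3-\varepsilon})$ for some
  $\varepsilon>0$?
\end{problem}
\begin{problem}
  For fixed $k$, is the bidirectional case solvable in polynomial time without
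  Assumption~\ref{ass:single}?
\end{problem}

\end{document}
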